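# Inverse Reinforcement Learning through Rejected Actions: a Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much the transition model is worth in inverse reinforcement learning (IRL). The expert is optimal for a linear reward in an arbitrary finite Markov decision process. The state-action features carry a Gaussian perturbation, and their randomness does not affect the dynamics. We introduce two reward estimators based on the features of the actions that the expert turned down. They need side information on the law of the features: a denoiser, or unlabeled samples if the features are independent. They need no model, simulator, planning or policy evaluation.

With $p$ features and $m$ rejected actions, their error on every instance is within a factor $p\sqrt m$ of the resolution that the true model would allow. This holds up to logarithms and to polynomial factors in the horizon, the inverse perturbation size and the inverse failure probability. At fine accuracies, $n$ independent episodes with the model can be replaced by order $n^2$ episodes without it. Order $n$ episodes suffice for the structured classifier SCIRL with exact feature expectations. The factor $p\sqrt m$ cannot be improved, and the side information cannot be dropped.

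## 1 Introduction

Inverse reinforcement learning [13] looks for the reward behind a demonstrated behavior. A choice reveals a preference only by comparison with its alternatives, and the consequences of the alternatives are given by the dynamics. This is why IRL algorithms usually query a model, often by solving the direct problem many times.

Klein, Geist, Piot and Pietquin [11] challenged this practice twice. Their SCIRL algorithm replaces planning by one policy evaluation, and a heuristic variant uses expert trajectories alone. Their theorem bounds the suboptimality of the expert under the *learned* reward. It involves a concentration coefficient that may be infinite, it says nothing about the true reward, and it does not cover the heuristic. It thus leaves open what is lost by giving up planning, and what is lost by giving up the model altogether.

In the worst case, demonstrations alone reveal nothing, since any untried action might lead to a disaster. We therefore use smoothed analysis [17]: the dynamics is arbitrary, and the state-action features are slightly perturbed (Sec. 2.2). Given the choices of an optimal expert, the features of the rejected actions are then random vectors truncated to half-spaces. The dynamics sets the offsets of these half-spaces, but their common normal is the true reward parameter.

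This gives a model-free estimator, which relies on a denoiser for the features (Sec. 3.1). We compare its error, instance by instance, with the resolution that the model would allow (Sec. 3.2). At fine accuracies and up to polynomial factors, giving up planning does not change the number of episodes needed, and giving up the model at most squares it (Sec. 3.3). No concentration coefficient, mixing condition or identifiability condition is assumed. For independent features, unlabeled samples can replace the denoiser (Sec. 4.1). We also analyze the heuristic of [11] for standard Gaussian state features (Sec. 4.2). Lower bounds are given in Sec. 6.

## 2 Background and Notations

### 2.1 (Inverse) Reinforcement Learning

A Markov decision process (MDP) has a finite state space $\mathcal S$, a finite set $\mathcal Z$ of admissible state-action pairs (between $1$ and $|\mathcal A|$ per state), transition probabilities $\mathcal P$ and a discount factor $\gamma\in(0,1)$. A feature map $\phi:\mathcal Z\to\mathbb R^p$, with $p\ge2$, defines rewards $\mathcal R_\theta=\theta^\top\phi$. The feature expectation of a policy $\pi$ is
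$$\mu^\pi(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\phi(S_t,A_t)\,\Big|\,S_0=s,\ A_0=a,\ \pi\Big].$$
The expert policy $\pi_E$ is optimal at every state for $\mathcal R=\mathcal R_{\theta_E}$, where $\theta_E$ is an unknown unit vector. We write $v^\pi$ for value functions under $\mathcal R$.

A *demonstration* is a random set $\mathcal D$ of states, labeled with the expert's actions, whose law depends on the features only through $\pi_E$. Examples are one trajectory, several trajectories, or samples from a stationary distribution. The *rejected pairs* are
$$\mathcal Z_R=\{(s,a)\in\mathcal Z:\ s\in\mathcal D,\ a\ne\pi_E(s)\}.$$
We assume that $m=|\mathcal Z_R|\ge1$. For $z=(s,a)\in\mathcal Z_R$, let
$$J(z)=\mu^{\pi_E}(s,\pi_E(s))-\mu^{\pi_E}(s,a),\qquad \Delta(z)=\theta_E^\top J(z).$$
Thus $\Delta(z)$ is the action gap. By *exact SCIRL* we mean any rule returning a unit vector $\theta_c$ with $\theta_c^\top J(z)\ge0$ for all $z\in\mathcal Z_R$. This is the algorithm of [11] with exact feature expectations and no training error.

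Our benchmark is the following. A unit vector $\theta$ is *refuted* if some rejected action is optimal for $\mathcal R_\theta$ at its state. The *resolution of the model* is
$$\epsilon_{\mathcal P}=\inf\{\|\theta-\theta_E\|:\ \theta\text{ is refuted}\},$$
with $\epsilon_{\mathcal P}=2$ if no vector is refuted. Every unit vector closer to $\theta_E$ than $\epsilon_{\mathcal P}$ gives the demonstrated trajectories the same likelihood as $\theta_E$. Even a learner with the true dynamics and unlimited computation has no evidence against it.

### 2.2 Smoothed Features

We assume that
$$\phi(z)=\bar\phi(z)+\sigma g(z),\qquad \|\bar\phi(z)\|\le1,\quad 0<\sigma\le1,$$
where the $g(z)$ are independent standard Gaussian vectors, independent of $\bar\phi$. The nominal map $\bar\phi$ may be deterministic or have any joint law. This law may be chosen with full knowledge of $\mathcal P$, but the dynamics does not react to the random draw. One may think of a road network whose travel times and tolls fluctuate around their usual values. The features are drawn once, and the expert plans with knowledge of all of them.

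The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line.

## 3 Inverse Reinforcement Learning from Rejected Actions

### 3.1 General Algorithm

An action is more likely to be rejected when its perturbation lowers its reward. The perturbations of the rejected actions should therefore point, on average, along $-\theta_E$. They can be estimated with the *denoiser* $\mathbb E[\bar\phi(z)\mid\phi]$, which depends only on the law of the features. When $\bar\phi$ is deterministic, the denoiser is $\bar\phi$ itself.

---
**Algorithm 1**: IRL by denoising

***Given*** the rejected pairs, the features and the denoiser;

***Compute*** $V=\sum_{z\in\mathcal Z_R}\big(\mathbb E[\bar\phi(z)\mid\phi]-\phi(z)\big)$;

***Output*** $\hat\theta=V/\|V\|$ (any unit vector if $V=0$).

---

### 3.2 Analysis

**Theorem 1.** *In the setting of Sec. 2, let $\delta\in(0,1/5)$ and $L=\log(2|\mathcal Z|/\delta)$. With probability at least $1-5\delta$, the output of Alg. 1 satisfies*
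$$\|\hat\theta-\theta_E\|\le\frac{C\,L^{3/2}}{(1-\gamma)\,\sigma^3\,\delta^{5/2}}\;p\sqrt m\;\epsilon_{\mathcal P}.$$

The proof uses two lemmas. In both, the vectors $\phi(z)$ are assumed independent, with laws $F_z$. This can always be arranged by conditioning on $\bar\phi$. For a deterministic policy $\pi$, define the thresholds
$$h_\pi(s,a)=v^\pi(s)-\gamma\sum_{s'}\mathcal P(s'|s,a)\,v^\pi(s').$$
Write $h=h_{\pi_E}$, so that $\Delta=h-\mathcal R$. Let $\mathcal G$ be the sigma-field generated by $\pi_E$, $\mathcal D$ and the features $(\phi(s,\pi_E(s)))_{s\in\mathcal S}$. The function $h$ is $\mathcal G$-measurable.

**Lemma 1.** *Almost surely, $\pi_E$ is unique and all gaps are positive. Given $\mathcal G$, the vectors $\phi(z)$, $z\in\mathcal Z_R$, are independent, and $\phi(z)$ follows $F_z$ conditioned on $\theta_E^\top\phi(z)<h(z)$.*

*Proof.* Fix $\pi$. The function $h_\pi$ depends only on the features of the pairs that $\pi$ uses. The policy $\pi$ is optimal if and only if $\mathcal R(z)\le h_\pi(z)$ for each unused pair $z$. For such a pair, $\mathcal R(z)$ has a density and is independent of $h_\pi$, so equality has probability zero. This gives the first claim.

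Given $\phi$, the event $\{\pi_E=\pi,\ \mathcal D=D\}$ therefore has probability
$$\mathbb P(D\mid\pi)\prod_{z\text{ unused by }\pi}\mathbf 1\{\theta_E^\top\phi(z)<h_\pi(z)\}.$$
Once the used features are fixed, each factor involves a single unused feature. Bayes' rule gives the second claim. □

Let $B_1=1+\sqrt{2L}$, $B_p=B_1+\sqrt p$ and $t_0=\sigma^2/(B_1+3)$. By Gaussian tail bounds, the event
$$\mathcal E=\{|\mathcal R(z)|\le B_1\text{ and }\|\phi(z)\|\le B_p\text{ for all }z\in\mathcal Z\}$$
fails with probability at most $3\delta/2$.

Let $f_z$ be the density of $\theta_E^\top x$ for $x\sim F_z$, and let $q(z)=\int_{-\infty}^{h(z)}f_z$. Call a rejected pair $z=(s,a)$ *moderate* if $|h(z)|\le B_1+1$ and $|\mathcal R(s,\pi_E(s))|\le B_1$. Define
$$\lambda(z)=\frac{f_z(h(z))}{q(z)}\,\mathbf 1\{z\text{ is moderate}\},\qquad \Lambda=\sum_{z\in\mathcal Z_R}\lambda(z).$$
The quantity $\Lambda$ is the density of near-ties in the demonstration. It controls both sides of Th. 1.

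**Lemma 2.** *Let $t\in(0,t_0]$ be $\mathcal G$-measurable. Every moderate pair satisfies*
$$\lambda(z)\,t/e\le\mathbb P(\Delta(z)\le t\mid\mathcal G)\le e\,\lambda(z)\,t.$$
*In particular $\lambda(z)\le e/t_0$. Moreover,*
$$\mathbb P\Big(\mathcal E\text{ and }\epsilon_{\mathcal P}\le\frac{(1-\gamma)t}{2B_p}\ \Big|\ \mathcal G\Big)\le e\Lambda t.\tag{1}$$

*Proof.* The density $f_z$ is a mixture of Gaussians with variance $\sigma^2$ and means in $[-1,1]$. Hence $|f_z'(x)|\le(|x|+1)f_z(x)/\sigma^2$, and
$$f_z(x)\le e\,f_z(x')\quad\text{if }|x|,|x'|\le B_1+2\text{ and }|x-x'|\le t_0.\tag{2}$$
By Lemma 1, $\mathbb P(\Delta(z)\le t\mid\mathcal G)=q(z)^{-1}\int_{h(z)-t}^{h(z)}f_z$, which gives the first claim.

On $\mathcal E$, optimal action values are $B_p/(1-\gamma)$-Lipschitz in $\theta$. Therefore $\min_{\mathcal Z_R}\Delta\le2B_p\epsilon_{\mathcal P}/(1-\gamma)$. On the event in Eq. (1), some rejected pair thus has a gap of at most $t\le1$, and this pair is moderate. A union bound concludes. □

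*Proof of Theorem 1.* We first show that on $\mathcal E$, outside an event of probability $2\delta$,
$$\|\hat\theta-\theta_E\|\le\frac{CL\sqrt{pm}}{\sigma^3\delta^{3/2}\Lambda}.\tag{3}$$

Apply the lemmas conditionally on $\bar\phi$. Given $\bar\phi$ and $\mathcal G$, the vectors $g(z)$, $z\in\mathcal Z_R$, are independent. Each is standard Gaussian orthogonally to $\theta_E$. Along $\theta_E$ it is a truncated Gaussian, with mean $-\sigma f_z(h(z))/q(z)$ and variance at most $1$. With $\Lambda'=\sum_{\mathcal Z_R}f_z(h(z))/q(z)\ge\Lambda$, we get
$$-\sigma\sum_{z\in\mathcal Z_R}g(z)=\sigma^2\Lambda'\theta_E+\xi,\qquad \mathbb E\big[\|\xi\|^2/m\big]\le\sigma^2p.$$

Take the conditional expectation of this identity given $(\phi,\mathcal D)$. Since $\mathcal D$ is independent of $g$ given $\phi$, the left side becomes $V$. Thus $V=\sigma^2\tilde\Lambda\theta_E+\tilde\xi$, where $\tilde\Lambda$ and $\tilde\xi$ are the conditional expectations of $\Lambda'$ and $\xi$. By the inequalities of Jensen and Markov, each of the bounds
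$$\|\tilde\xi\|\le\sigma\sqrt{pm/\delta},\qquad \tilde\Lambda\ge\delta\Lambda'$$
fails with probability at most $\delta$. As $\|\hat\theta-\theta_E\|\le2\|\tilde\xi\|/(\sigma^2\tilde\Lambda)$, Eq. (3) follows.

Now use Eq. (1) with $t=\min(t_0,\delta/(e\Lambda))$. With probability at least $1-5\delta$, both Eq. (3) and $\epsilon_{\mathcal P}>(1-\gamma)t/(2B_p)$ hold. If $t=t_0$, the claimed bound exceeds $2$ and is trivial. Otherwise,
$$\frac1\Lambda\le\frac{2eB_p\,\epsilon_{\mathcal P}}{(1-\gamma)\delta}.$$
Inserting this into Eq. (3) and using $B_p\le C\sqrt{pL}$ gives the result. □

The theorem concerns the true parameter, so it also controls the true performance. On $\mathcal E$, a policy optimal for $\mathcal R_{\hat\theta}$ loses at most $2B_p\|\hat\theta-\theta_E\|/(1-\gamma)$ under $\mathcal R$. This holds from every state, and also if the dynamics is changed afterwards. When near-ties occur at a steady rate, $\Lambda$ grows like $m$ and Eq. (3) gives the rate $m^{-1/2}$. When they do not occur, Eq. (1) shows that the model would not locate $\theta_E$ finely either.

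### 3.3 The Value of Planning and of the Model

We now compare sample sizes. An *episode* consists of three draws:

- a dynamics and an initial state, from any fixed law;
- independently, a feature map as in Sec. 2.2;
- one expert trajectory of fixed length, with between $1$ and $\ell$ rejected pairs.

Episodes are i.i.d. and share $\mathcal Z$, $\gamma$ and $\theta_E$. Given their dynamics, $N$ episodes form one instance of Sec. 2, on the disjoint union of their MDPs.

**Theorem 2.** *Let $L=\log(200N|\mathcal Z|)$ and $0<\epsilon\le c(1-\gamma)\sigma^2/(\sqrt p\,L)$. Suppose that some test, given $n$ episodes together with their dynamics, distinguishes $\theta_E$ from some unit vector $\theta'$ with $\|\theta'-\theta_E\|\le\epsilon$, with both error probabilities at most $1/4$. Then each of the following methods, run on $N$ episodes, has error at most $\epsilon$ with probability at least $0.9$:*

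*(i) Alg. 1, if $\displaystyle N\ge\frac{C\,p^2\,\ell\,L^3}{(1-\gamma)^2\sigma^6}\,n^2$;*

*(ii) exact SCIRL, which uses no denoiser, if $\displaystyle N\ge\frac{C\,p^{3/2}\,\ell\,L^{3/2}}{(1-\gamma)^3\sigma}\,n$.*

*Proof.* Use the notation of Sec. 3.2 for the union of $N$ episodes, with $\delta=1/100$. Let $\bar\lambda$ be the expected contribution of one episode to $\Lambda$.

Run the experts for $\theta_E$ and $\theta'$ with the same dynamics, features and transition randomness. Their trajectories coincide unless $\theta'$ is refuted. The test shows that the two laws are at total variation distance at least $1/2$. Hence $\mathbb P(\epsilon_{\mathcal P}\le\epsilon)\ge1/2$ for $n$ episodes. Eq. (1) with $t_1=2B_p\epsilon/(1-\gamma)\le t_0$ gives $1/2\le3\delta/2+en\bar\lambda t_1$, so
$$\bar\lambda\ge\frac1{6nt_1}=\frac{1-\gamma}{12\,nB_p\epsilon}.\tag{4}$$

*(i)* The variable $\Lambda$ is a sum of $N$ i.i.d. terms in $[0,e\ell/t_0]$. By Chebyshev's inequality and Eq. (4), $\Lambda\ge N\bar\lambda/2$ except with probability $24e\ell n/N\le0.01$. Inserting this bound and Eq. (4) into Eq. (3) gives the claim.

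*(ii)* Fix a unit vector $\theta=\cos\alpha\,\theta_E+\sin\alpha\,w$ at distance $\epsilon$ from $\theta_E$, where $\alpha\in(0,\pi/2)$ and $w\perp\theta_E$ is a unit vector. Put $t=(1-\gamma)\sigma\epsilon/2\le t_0$. Call a rejected pair a *witness* if
$$\Delta(z)\le t\quad\text{and}\quad w^\top J(z)\le-(1-\gamma)\sigma/2.$$
Since $\tan\alpha>\epsilon$, a witness has $\theta^\top J(z)<0$. We bound from below the expected number $\nu$ of witnesses in one episode.

Given the dynamics, $\bar\phi$, the rewards, the trajectory and the features of the other pairs, $w^\top J(z)$ is Gaussian with variance $\sigma^2$. Let $\nu_\pm$ be the expected number of moderate pairs with $\Delta\le t$ and $\pm w^\top J\ge\sigma/2$. By Lemma 2, $\nu_++\nu_-\ge\bar\lambda t/(2e)$. Clearly $\nu\ge\nu_-$. To use $\nu_+$, we reverse the outcome of a near-tie.

Condition on the dynamics and $\bar\phi$. Fix a policy $\pi$, a state $s$, and actions $a=\pi(s)$ and $a'\ne a$. Let $\pi'$ play $a'$ at $s$ and agree with $\pi$ elsewhere. For $b\in\{a,a'\}$, play $b$ at $s$ and follow $\pi$ until the first return to $s$, at time $\tau\in[1,\infty]$. Let $\eta_b=\mathbb E\gamma^\tau\le\gamma$, and let $U_b$ be the expected discounted sum of features before $\tau$. Then $\mu^\pi(s,b)=U_b+\eta_bU_a/(1-\eta_a)$. Writing $J^\pi$ for $J$ when the expert is $\pi$, we obtain
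$$J^\pi(s,a')=\kappa U_a-U_{a'}=-\kappa J^{\pi'}(s,a),\qquad \kappa=\frac{1-\eta_{a'}}{1-\eta_a}\in\Big[1-\gamma,\frac1{1-\gamma}\Big].\tag{5}$$

Suppose that $\pi_E=\pi$ and that $(s,a')$ is moderate with gap $\Delta\le t$. Add $\Delta\theta_E$ to $\phi(s,a')$ and subtract it from $\phi(s,a)$. This map has the following properties.

- The optimal value function is unchanged. Hence $\pi'$ becomes optimal, and $(s,a)$ has gap $\Delta$.
- The components along $w$ are unchanged. By Eq. (5), $w^\top J^\pi(s,a')\ge\sigma/2$ implies $w^\top J^{\pi'}(s,a)\le-(1-\gamma)\sigma/2$.
- The map is linear. On rewards, it is a rank-one update with determinant $1+\partial\Delta/\partial\mathcal R(s,a')-\partial\Delta/\partial\mathcal R(s,a)=-\kappa$.
- By Eq. (2), the density of the features decreases by a factor of at most $e^2$.

The trajectory reaches $s$ with the same probability under $\pi$ and $\pi'$. Also, $(\pi,s,a')\mapsto(\pi',s,a)$ is a bijection. Changing variables and summing over these triples gives $\nu\ge e^{-2}(1-\gamma)\nu_+$. With Eq. (4),
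$$\nu\ge c(1-\gamma)\bar\lambda t\ge\frac{c(1-\gamma)^3\sigma}{nB_p}.$$

In each episode, pad the vectors $J(z)$ with zeros to a list of length $\ell$, and select one entry uniformly. For every $\theta$ at distance $\epsilon$, the selected vector falls in $\{x:\theta^\top x<0\}$ with probability at least $\nu/\ell$. We use the standard VC bound [4]: with probability $0.99$, every open half-space through the origin that contains none of $N$ i.i.d. points has mass at most $Cp\log(2N)/N$. For the stated $N$, every unit vector at distance $\epsilon$ therefore violates a constraint of SCIRL.

These constraints define a convex cone that contains $\theta_E$ but not $-\theta_E$. If it contained a unit vector farther than $\epsilon$ from $\theta_E$, it would contain one at distance exactly $\epsilon$. □

## 4 A Practical Approach

### 4.1 Replacing the Denoiser by Samples

A denoiser may be hard to learn in high dimension. Assume now that the $\phi(z)$ are independent, with unknown laws $F_z$ from which fresh samples can be drawn. These could be the features of the same pair on other days. No expert is needed to produce them.

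The idea is to compare each rejected action with a fresh sample that the current estimate rates almost equally. Any systematic difference between the two points towards the part of $\theta_E$ that the estimate misses. We feed these differences to a second-order perceptron [7].

---
**Algorithm 2**: IRL by matching

***Given*** the rejected pairs in uniformly random order $z_1,\dots,z_m$, and an integer $M$, set $T=\lfloor m/2\rfloor$, $D_0=0$ and $A_0=I$;

***For*** $t=1,\dots,T$:

1. Let $u_t$ be the unit vector along $A_{t-1}^{-1}D_{t-1}$ (a fixed unit vector if this is zero).
2. Draw $2M-1$ samples from $F_{z_t}$ and add $\phi(z_t)$ to them. Sort these vectors by $u_t^\top x$. Pair the first with the second, the third with the fourth, and so on. Let $X_t'$ be the partner of $\phi(z_t)$.
3. Set $d_t=(I-u_tu_t^\top)(X_t'-\phi(z_t))$, $D_t=D_{t-1}+d_t$ and $A_t=A_{t-1}+d_td_t^\top$.

***Compute*** $V=\sum_{t>T}(Y_t-\phi(z_t))$ with fresh $Y_t\sim F_{z_t}$, and draw $u$ uniformly from $u_1,\dots,u_T$;

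***Output*** $\hat\theta=\operatorname{sign}(u^\top V)\,u$ (any unit vector if $m=1$).

---

Let $\Gamma=|\mathcal Z|$ in general. If the demonstration consists of $k$ i.i.d. trajectories, each stopped with probability $1-\gamma$ after every step, one may instead take $\Gamma=k|\mathcal A|/(1-\gamma)$.

**Theorem 3.** *Suppose that the $\phi(z)$ are independent and that $M\ge25(\Gamma/\delta)^2$. Then Th. 1 holds for Alg. 2. So does Th. 2(i), with $\delta=1/100$ and $\Gamma=N|\mathcal Z|$.*

The running time is polynomial in $m$, $p$ and $M$. For geometrically stopped trajectories, it does not depend on the number of states. We need two more lemmas.

**Lemma 3.** *Condition on $\mathcal G$ and fix $z\in\mathcal Z_R$. Let $u$ be a fixed unit vector at angle $\alpha$ from $\theta_E$. Let $X'$ be the partner of $X=\phi(z)$ when sorting by $u^\top x$. Then*
$$\mathbb E\,\theta_E^\top(X'-X)\ge\sigma^2\lambda(z)\sin^2\alpha,\qquad \mathbb E\,|u^\top(X'-X)|\le\frac5{q(z)\sqrt M}.$$

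*Proof.* We omit $z$. Let $X_j=\bar\phi_j+\sigma g_j$, for $j\le2M$, be i.i.d. with law $F$. Write $y_j=\theta_E^\top X_j$, and let $j'$ be the partner of $j$. By Lemma 1 and exchangeability, for any integrable $\psi$,
$$\mathbb E\,\psi(X'-X)=\frac1{2Mq}\sum_j\mathbb E\big[\mathbf 1\{y_j<h\}\,\psi(X_{j'}-X_j)\big].\tag{6}$$

Condition on all $\bar\phi_j$ and $u^\top g_j$. The pairing is then fixed. The $y_j$ are independent Gaussians, with some means $\bar y_j$ and the common variance $\sigma^2\sin^2\alpha$. So the conditional probability of $y_j<h$ is $H(\bar y_j)$, for a single nonincreasing function $H$. The conditional expectation of $\mathbf 1\{y_j<h\}(y_{j'}-y_j)$ equals
$$H(\bar y_j)(\bar y_{j'}-\bar y_j)+\sigma^2\sin^2\alpha\;\tilde f_j(h),$$
where $\tilde f_j$ is the conditional density of $y_j$. The second term is absent if $\sin\alpha=0$.

Within a pair, the first terms add up to $(H(\bar y_j)-H(\bar y_{j'}))(\bar y_{j'}-\bar y_j)\ge0$. Also $\mathbb E\tilde f_j(h)=f(h)$. This proves the first claim.

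For the second claim, $\sum_j|u^\top(X_{j'}-X_j)|$ is at most twice the range of the scores $u^\top X_j$. The expected range is at most $2+2\sqrt{2\log(2M)}\le5\sqrt M$. Apply Eq. (6). □

**Lemma 4.** *The variable $Q=\sum_{z\in\mathcal Z_R}1/q(z)$ satisfies $\mathbb EQ\le\Gamma$.*

*Proof.* Fix $z=(s,a)$, where $s$ has several actions. Let $\pi'$ be the optimal policy when $z$ is deleted; it does not depend on $\phi(z)$. The expert avoids $z$ exactly when $\mathcal R(z)<h_{\pi'}(z)$, and then $\pi_E=\pi'$. Let $\omega_\pi$ be the probability that $s\in\mathcal D$ under $\pi$. Integrating over $\phi(z)$ gives
$$\mathbb E\big[\mathbf 1\{z\in\mathcal Z_R\}/q(z)\big]=\mathbb E\,\omega_{\pi'}\le1.$$
Hence $\mathbb EQ\le|\mathcal Z|$.

For geometrically stopped trajectories, $\omega_\pi=1-(1-\eta_\pi)^k$, where $\eta_\pi=\mathbb E_\pi\gamma^\tau$ and $\tau$ is the hitting time of $s$. If $\pi_E\ne\pi'$, then $v^{\pi_E}(s)>v^{\pi'}(s)$. Let $U_\pi$ be the expected discounted reward before $\tau$. No policy uses $z$ before $\tau$, so the optimality of the two policies gives
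$$U_{\pi_E}+\eta_{\pi_E}v^{\pi_E}(s)\ge U_{\pi'}+\eta_{\pi'}v^{\pi_E}(s),\qquad U_{\pi'}+\eta_{\pi'}v^{\pi'}(s)\ge U_{\pi_E}+\eta_{\pi_E}v^{\pi'}(s).$$
Adding these shows that $\eta_{\pi'}\le\eta_{\pi_E}$. Therefore $\mathbb EQ\le|\mathcal A|\,\mathbb E|\mathcal D|\le k|\mathcal A|/(1-\gamma)$. □

*Proof of Theorem 3.* The proofs of Th. 1 and Th. 2(i) use the estimator only through Eq. (3). It suffices to prove that bound, with $\Lambda$ now defined from the laws $F_z$. It is trivial if $m=1$ or $\Lambda=0$.

By Lemma 4, $5Q\le\sqrt M$ with probability at least $1-\delta$. On $\mathcal E$, we have $h\ge-B_1$ on $\mathcal Z_R$. Both conditions are $\mathcal G$-measurable. We condition on $\mathcal G$, assume them, and set $\beta=pmL^2/(\sigma^4\Lambda^2)$.

*Second moments.* A standard Gaussian conditioned to lie below $x$ has second moment at most $2+\min(x,0)^2$. Given $\bar\phi(z)$, the variable $\theta_E^\top g(z)$ is truncated at a point $x\ge-(B_1+1)/\sigma$. Hence $\mathbb E(w^\top\phi(z))^2\le CL$ for every unit vector $w$.

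If $w\perp u_t$, the pairing is independent of the perturbations of the fresh samples along $w$, so $\mathbb E(w^\top X_t')^2\le2$. Let $\alpha_t$ be the angle between $u_t$ and $\theta_E$, and let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Then
$$\mathbb E_t(\theta_E^\top d_t)^2\le CL\sin^2\alpha_t,\qquad \mathbb E_t\|d_t\|^2\le CpL.\tag{7}$$

*The perceptron inequality.* Since $d_t\perp A_{t-1}^{-1}D_{t-1}$, we have $A_t^{-1}D_{t-1}=A_{t-1}^{-1}D_{t-1}$. Consequently,
$$D_t^\top A_t^{-1}D_t-D_{t-1}^\top A_{t-1}^{-1}D_{t-1}=d_t^\top A_t^{-1}d_t\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Summing and applying the Cauchy–Schwarz inequality gives
$$\theta_E^\top D_t\le\Big(1+\sum_{i\le t}(\theta_E^\top d_i)^2\Big)^{1/2}(\log\det A_t)^{1/2}.\tag{8}$$
By concavity and Eq. (7), $\mathbb E\log\det A_T\le p\log(1+CmL)\le CpL$.

*The direction.* Let $\Lambda_t=\sum_{i\ge t}\lambda(z_i)$, which is determined by the first $t-1$ rounds. Let $\tau$ be the last $t\le T$ with $\Lambda_t\ge\Lambda/4$. Set
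$$W=\mathbb E\sum_{t\le\tau}\sin^2\alpha_t,\qquad b=\frac{\sigma^2\Lambda}{4m}.$$
By Lemma 2, $b\le C\sqrt L$. For $t\le\tau$ we have $\mathbb E_t\lambda(z_t)\ge\Lambda/(4m)$. Lemma 3 thus gives
$$\mathbb E\,\theta_E^\top D_\tau\ge bW-5Q/\sqrt M\ge bW-1.$$
With Eqs. (7) and (8), $bW-1\le\sqrt{CpL(1+LW)}$. Therefore $W\le CpL^2/b^2$.

The variable $\Lambda_{T+1}$ has mean at least $\Lambda/2$ and variance at most $\sum_z\lambda(z)^2\le CmL/\sigma^4$. So the event $\mathcal H=\{\Lambda_{T+1}\ge\Lambda/4\}$ fails with probability at most $C\beta$. On $\mathcal H$ we have $\tau=T$. The angle $\alpha$ between $u$ and $\theta_E$ therefore satisfies
$$\mathbb E\sin^2\alpha\le W/T+C\beta\le C\beta.\tag{9}$$

*The sign.* Fix $z\in\mathcal Z_R$, and let $Y\sim F_z$ and $y=\theta_E^\top Y$. The mean of $Y-\phi(z)$ is
$$\bar d=(1-q(z))\big(\mathbb E[Y\mid y>h(z)]-\mathbb E[Y\mid y<h(z)]\big).$$
Its part orthogonal to $\theta_E$ comes from the nominal features only, so it has norm at most $2(1-q(z))$. Moreover,
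$$\theta_E^\top\bar d\ge(1-q(z))\,\mathbb E|y-h(z)|\ge(1-q(z))\,\sigma\sqrt{2/\pi}.$$
The orthogonal part thus has norm at most $(3/\sigma)\,\theta_E^\top\bar d$. Lemma 3, with $M=1$ and $\alpha=\pi/2$, also gives $\theta_E^\top\bar d\ge\sigma^2\lambda(z)$.

Given the order of the pairs, $V$ is independent of $u$. If $\mathcal H$ holds and $\sin\alpha\le\sigma/12$, then $\operatorname{sign}(\theta_E^\top u)\,u^\top V$ has conditional mean at least $\sigma^2\Lambda/8$ and variance at most $CmL$. The output sign is then wrong with probability at most $C\beta$. When the sign is right, $\|\hat\theta-\theta_E\|^2\le2\sin^2\alpha$.

By Eq. (9), $\mathbb P(\sin\alpha>\sigma/12)\le C\beta/\sigma^2$. Altogether, $\mathbb E\|\hat\theta-\theta_E\|^2\le C\beta/\sigma^2$, and Markov's inequality yields Eq. (3). □

### 4.2 The Heuristic of SCIRL

The expert-only variant of [11] uses state features and a single trajectory $s_1,\dots,s_N$. It sets $\hat\mu_i=\sum_{j\ge i}\gamma^{j-i}\phi(s_j)$ for the expert action and $\gamma\hat\mu_i$ for the other actions. With a regularization weight $\eta>0$, its output $\theta_c$ thus minimizes
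$$\frac1N\sum_{i=1}^N\big(1-(1-\gamma)\theta^\top\hat\mu_i\big)_++\frac\eta2\|\theta\|^2.$$
The values assigned to non-expert actions are generally wrong. Symmetry can nevertheless make the output right.

**Proposition 1.** *Let the $\phi(s)$ be independent standard Gaussian vectors. Let the law of the trajectory depend on them only through $\theta_E^\top\phi$, and let $\hat\rho$ be its empirical state distribution. Put $y_i=(1-\gamma)\theta_E^\top\hat\mu_i$, with average $\bar y$. For any dynamics, with probability at least $1-\delta$, if $\bar y>0$ then*
$$\Big\|\frac{\theta_c}{\|\theta_c\|}-\theta_E\Big\|\le\frac{2\sqrt{p/\delta}\;\|\hat\rho\|_2}{\min(\bar y,\ \eta/\max_iy_i)}.$$

*Proof.* Condition on the rewards and the trajectory. The components $\phi^\perp(s)$ orthogonal to $\theta_E$ remain independent standard Gaussians.

Let $t\theta_E$ minimize the objective on the line $\mathbb R\theta_E$. The derivative along this line at $x\in[0,1/\max_iy_i)$ is $\eta x-\bar y$. Hence $\eta t\ge\min(\bar y,\eta/\max_iy_i)$, and $\theta_c\ne0$.

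At $t\theta_E$, the objective has a subgradient orthogonal to $\theta_E$. Its hinge weights lie in $[0,1]$ and can be chosen as functions of the $y_i$. This subgradient is $\xi=-\sum_sw(s)\phi^\perp(s)$, where $0\le w\le\hat\rho$ is fixed by the conditioning. So $\mathbb E\|\xi\|^2\le p\|\hat\rho\|_2^2$. Strong convexity gives $\|\theta_c-t\theta_E\|\le\|\xi\|/\eta$. Normalizing and applying Markov's inequality concludes. □

If no state is repeated, then $\|\hat\rho\|_2=N^{-1/2}$. The expert need not be optimal here: it only has to collect a positive average reward.

## 5 Related Works

The linear inequalities that characterize an optimal policy, and the resulting ambiguity of the reward, go back to [13]. Feature matching [1] and maximum margin planning [15] call a solver for the direct problem. Recent sharp rates also use the model. In [16], the parameter of an entropy-regularized problem is estimated under a curvature condition. In [8], rates of order $p/n$ are obtained for noiseless inverse optimization with known feasible sets.

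Several methods avoid planning. Conditional choice probability estimators [9], which are close to SCIRL, and their recent descendants [19] assume a randomizing expert. They estimate its policy and its continuation values. Gradient-based IRL [14] needs a differentiable model of the expert policy. Algs. 1 and 2 estimate none of these objects, and the rejected actions are never executed. As far as we know, no earlier result compares a model-free estimator with all model-based methods on every instance. Nor are we aware of an earlier guarantee that SCIRL recovers the true reward.

Several tools are borrowed. Conditioning on other coefficients to control a gap is standard in smoothed analysis [3]. That Gaussian covariates reveal an index whatever the link function is due to Brillinger [5], and Prop. 1 adapts the argument of Li and Duan [12]. The denoising residual is proportional to the score of the feature law, so Alg. 1 is akin to Stoker's average derivative [18]. Modeling the covariates instead of the response is the viewpoint of [6]. Alg. 2 is related to perceptron methods [10] and score equations [2] for monotone single-index models. These statistical methods take independent observations as given. Here one feature map drives all decisions and all visits, and independence comes from Lemma 1.

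## 6 Lower Bounds

**Theorem 4.** *Let $\gamma=1/2$. Consider any estimator that sees the whole feature map and one expert trajectory, but not the dynamics. In both statements below, the MDP is deterministic, it has $O(m^3)$ states, and the trajectory has $m$ rejected pairs.*

*(i) Let $m\ge Cp$, $\bar\phi=0$ and $\sigma=1$, all known to the estimator. For some dynamics and some $\theta_E$, with probability at least $1/5$,*
$$\|\hat\theta-\theta_E\|\ge c\sqrt{p/m}\quad\text{and}\quad\epsilon_{\mathcal P}\le\frac C{m\sqrt p}.$$

*(ii) Let $p=2$, $m\ge C$ and $\sigma=c/\sqrt{\log m}$. Suppose that the estimator has no side information on $\bar\phi$. For some deterministic $\bar\phi$, some dynamics and some $\theta_E$, with probability at least $1/5$,*
$$\|\hat\theta-\theta_E\|\ge1\quad\text{and}\quad\epsilon_{\mathcal P}\le C/m.$$

*Proof.* We draw the instance at random and fix it at the end by averaging.

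The MDP is a chain of $m$ independent stages followed by an absorbing state. Each stage has a decision state with actions $0$ and $1$, and $K=(200m)^2$ intermediate states. Each intermediate state has a single action, which leads to the next stage. In an *ordinary* stage, action $a$ leads to the intermediate state $k_a$, where $k_0$ and $k_1$ are independent and uniform. The features $x_0,x_1$ of the two actions and $y_1,\dots,y_K$ of the intermediate states are independent $\mathcal N(0,\varsigma^2I)$ vectors.

*Resolution.* Under any $\theta$, the optimal action of an ordinary stage is given by the sign of $\theta^\top\xi$, where $\xi=2(x_1-x_0)+y_{k_1}-y_{k_0}$. Unit vectors orthogonal to $\xi$ are refuted. Hence $\epsilon_{\mathcal P}\le|\theta_E^\top\xi|/\|\xi^\perp\|$, where $\xi^\perp$ is the part of $\xi$ orthogonal to $\theta_E$. Given $k_0$ and $k_1$, the vector $\xi$ is a spherical Gaussian. So for $t\le1$, this ratio is at most $t/\sqrt p$ with probability at least $ct$. If each stage is ordinary with probability at least $1/2$, then $\epsilon_{\mathcal P}\le C/(m\sqrt p)$ with probability $0.99$.

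*Observations.* An ordinary stage reveals its features, the chosen action $a$ and the index $j=k_a$. Put $w=2(x_a-x_{1-a})+y_j$. Take as reference the law under which $(a,j)$ is uniform and independent of the features. Under it, $w\sim\mathcal N(0,9\varsigma^2I)$.

With parameter $\theta$, the observation has density $2\hat G$, where $\hat G$ is the fraction of indices $k$ with $\theta^\top y_k<\theta^\top w$. Let $G$ be the standard normal distribution function, and let $\mathbb Q_\theta$ be the law with density $2G(\theta^\top w/\varsigma)$. The total variation distance between these two laws is
$$\mathbb E\,|\hat G-G(\theta^\top w/\varsigma)|\le2/\sqrt K.$$
Replacing all ordinary stages by $\mathbb Q_\theta$ thus costs at most $0.01$ in total variation.

*(i)* Take all stages ordinary, with $\varsigma=1$. Since $\sqrt G$ is Lipschitz, the squared Hellinger distance between $\mathbb Q_\theta$ and $\mathbb Q_{\theta'}$ is at most $C\|\theta-\theta'\|^2$. We use Assouad's method. Let the last $p-1$ coordinates of $\theta_E$ be independent and uniform on $\{\pm c/\sqrt m\}$, and let the first coordinate be positive.

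For small $c$, flipping one sign changes the law of the data by at most $0.1$ in total variation. Each sign is therefore estimated wrongly with probability at least $0.45$. It follows that, with probability at least $1/3$, at least a tenth of the signs are wrong. The error is then at least $c\sqrt{p/m}$. Intersecting with the resolution event proves the claim.

*(ii)* Let $\theta_E=\pm e_1$ with equal probabilities. Add two absorbing traps with nominal features $e_1$ and $-e_1$. Each stage is ordinary with probability $1/2$. Its nominal features are then independent $\mathcal N(0,9\sigma^2I)$ vectors, so that $\varsigma^2=10\sigma^2$.

Otherwise the stage is a *decoy*. Draw $(a,j)$ uniformly. Draw the nominal features from the same Gaussian law, conditioned on $\theta_E^\top\bar w<0$, where $\bar w$ is the nominal version of $w$. Let action $a$ lead to $j$, and let the other action lead to the trap with nominal feature $-\theta_E$.

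Before this conditioning, the law of $\theta_E^\top\bar w$ given the perturbed features is Gaussian, with mean $0.9\,\theta_E^\top w$ and standard deviation $0.9\,\varsigma$. The conditioning therefore multiplies the density of the perturbed features by $2G(-\theta_E^\top w/\varsigma)$. So the features of a decoy, together with $(a,j)$, have law exactly $\mathbb Q_{-\theta_E}$.

With probability $0.99$, all perturbations, and all nominal features outside the traps, have norm at most $1/20$. Then $\bar\phi$ is admissible. Entering the trap is worth at most $-0.85$, and avoiding it is worth at least $-0.2$. The expert thus follows $(a,j)$ in every decoy.

For both signs of $\theta_E$, the observed stages are therefore within $0.02$ in total variation of $m$ independent draws from $(\mathbb Q_{e_1}+\mathbb Q_{-e_1})/2$. The remaining features have the same law for both signs. So the error is at least $1$ with probability at least $0.48$. Intersect with the resolution event and with the admissibility of $\bar\phi$, then fix $\bar\phi$, the dynamics and $\theta_E$. □

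In part (i), the ratio of the error to $\epsilon_{\mathcal P}$ is at least $c\,p\sqrt m$. This matches Th. 1 in both $p$ and $m$, up to logarithms. The same proof applies when each stage is a separate episode. A test with the model then needs $n=O(1/\epsilon)$ episodes, while a model-free estimator needs $\Omega(p/\epsilon^2)$. The square in Th. 2(i) is therefore necessary. Part (ii) shows that smoothing without side information does not suffice.

## 7 Conclusion

For an optimal expert with a linear reward and smoothed state-action features, the rate at which the reward can be learned finely is governed by the density of near-ties. SCIRL exploits these near-ties with one policy evaluation and is optimal up to polynomial factors. Given a denoiser, or samples of independent features, the rejected actions exploit them with no knowledge of the dynamics, at a quadratic cost that cannot be avoided in general.

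We have not shown that the dependence on $\sigma$, $\delta$ and the horizon is optimal. For rewards that depend on the state only, our guarantee is limited to the Gaussian case of Prop. 1. Perturbations that also affect the transitions remain to be studied.
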